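# HOW FAR THE NET STRETCHES: SHARP RATES FOR MULTIDIMENSIONAL REGULARIZATION

Claude

*Autonomous unpublished manuscript*

Vives-i-Bastida (2023) shows that the compound loss of a shrinkage estimator of $p$ means converges uniformly to its integrated risk. That theorem fixes the number $k$ of regularization parameters, assumes bounded fourth moments and a grid condition, and gives no rate. We find the exact worst-case rate. For estimators that combine $k$ arbitrary convex penalties, fourth moments alone give a mean squared uniform deviation of order $\min\{k,\log p\}/p$. Without convexity, the order is $(\log p)/p$ for every $k\ge2$. Convergence therefore holds however fast $k$ grows. For convex penalties, cross-validation has regret of order $\sqrt{\min\{k,\log p\}/p}$, and no rule for choosing the regularization parameters does better in the worst case. The same regret bound holds for completely unrestricted means if the errors have uniformly bounded moments of some order above two.

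## 1. INTRODUCTION

A researcher who estimates many effects at once often combines several penalties and lets the data choose their weights. The elastic net, which has two penalties, is the familiar example. Each added penalty improves the best available estimator and also gives the tuning procedure more room to fit noise. This paper measures the second effect.

Abadie and Kasy (2019) justify data-driven tuning of one regularization parameter by showing that loss converges to risk uniformly. Vives-i-Bastida (2023; hereafter V23) extends their result to *multidimensional shrinkage estimators* (MuSEs). Theorem 1 of V23 requires bounded fourth moments and a finite grid for each parameter, across whose cells the estimator changes little. It does not say how the error depends on the number of means or on the number of parameters.

### 1.1. Contribution

We strengthen that theorem in three ways. First, we prove a finite-sample version that needs grids for only $k-1$ parameters. Second, we remove the grid condition for all componentwise penalized least squares estimators, and we determine the worst-case rate jointly in $k$ and $p$. Third, we determine the minimax regret of tuning $k$ convex penalties. Cross-validation (CV) attains it, both under the moment assumption of V23 and in a model with no restriction on the means.

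### 1.2. Setup

We estimate $\mu_1,\dots,\mu_p$ by $m(X_i,\lambda)$, where $X_i$ is unbiased for $\mu_i$ and $\lambda\in[0,\infty]^k$. We call $m$ a *$k$-net* if it minimizes squared error plus a weighted sum of $k$ penalties. The penalties need not be smooth, the weights are unbounded, and the errors may be heteroskedastic and non-Gaussian.

### 1.3. Theoretical Results

The closest finite-sample result that we know is Theorem 1 of Feng and Simon (2020). It assumes sub-Gaussian validation errors and a fit that is $B$-Lipschitz in $\lambda$ on a box of width $D$. It bounds the excess loss of validation by a multiple of $a+\sqrt{aL^*}$, where $a=k\log(BDp+1)/p$ and $L^*$ is the oracle loss. That bound covers general regression procedures and improves when $L^*$ is small. For convex nets, we dispense with its three assumptions, remove the logarithmic factor from the worst-case rate, and show that the cost stops growing at $k\approx\log p$.

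Other recent guarantees use different structure. Le et al. (2026) and Nguyen and Nguyen (2026) bound pseudo-dimensions for piecewise polynomial objectives. Ghosh et al. (2025) and Barnhard (2026) obtain oracle inequalities for Stein's unbiased risk estimate (SURE) over smooth classes of rules.

Our main new tool attributes the total squared shrinkage of a convex net to its individual penalties. The squared distance between two fits is at most the $\ell_1$ distance between their two vectors of attributed amounts. This extends to $k$ nonlinear penalties an inequality that underlies the theory of ordered linear smoothers (Kneip, 1994; Bellec and Yang, 2020).

The logarithmic upper bounds adapt established arguments for monotone functions (see del Barrio et al., 1999; Zhang, 2002; Han and Wellner, 2018). For unrestricted means, we also use the offset processes of Liang et al. (2015).

### 1.4. Lower Bounds

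Ties in risk are a known obstacle to fast rates in nonconvex classes of predictors (Lee et al., 1998; Mendelson, 2008). We construct convex nets with $2^J$ tied optima, where $J$ is of order $\min\{k,\log p\}$. We then show that two nonconvex penalties can reproduce all of these optima.

### 1.5. Overview

Section 2 gives the definitions, Section 3 the upper bounds, and Section 4 the matching lower bounds. Section 5 concludes. The Appendix contains the proofs.

## 2. SETUP

Unless we say otherwise, the pairs $(X_i,\mu_i)$, $i\le p$, are independent draws from a distribution $\pi$ with $\mathbb E[X\mid\mu]=\mu$. The letters $C$, $c$, and $p_0$ denote positive absolute constants, and $C_q$ depends only on $q$. Their values may change from line to line. We write

$$\kappa=\min\{k,\,1+\log p\}.$$

### 2.1. MuSEs and Nets

**Definition 1 (MuSE; V23).** A Borel function $m:\mathbb R\times[0,\infty]^k\to\mathbb R$ is a MuSE if $m(x,\mathbf 0)=x$, if $m(x,\lambda)$ moves monotonically toward zero as any coordinate of $\lambda$ increases, and if it tends to zero as all coordinates tend to infinity. We call it *order preserving* if it is also nondecreasing in $x$.

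Both $m(x,\lambda)$ and the *shrinkage* $h(x,\lambda)=x-m(x,\lambda)$ lie between $0$ and $x$.

**Definition 2 (Net).** Let $\rho_1,\dots,\rho_k:\mathbb R\to[0,\infty)$ be lower semicontinuous, zero at the origin, nonincreasing on $(-\infty,0]$, and nondecreasing on $[0,\infty)$. Let their sum be positive away from the origin. The associated $k$-net is

$$m(x,\lambda)=\operatorname*{argmin}_{t\in\mathbb R}\Big\{\tfrac12(x-t)^2+\sum_{j=1}^k\lambda_j\rho_j(t)\Big\}.$$

Ties are broken toward zero, and infinite weights are defined by monotone limits. The net is *convex* if every $\rho_j$ is convex.

Every net is an order-preserving MuSE (Section A.1). Ridge, lasso, and the elastic net are convex nets, while pretest is a nonconvex net. Lava and the cubic net of V23 are order preserving.

### 2.2. Measuring Risk

The compound loss and the integrated risk are

$$L_p(\lambda)=\frac1p\sum_{i=1}^p\big(m(X_i,\lambda)-\mu_i\big)^2,\qquad \bar r_\pi(\lambda)=\mathbb E L_p(\lambda).$$

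Our main object is the uniform deviation

$$\Delta_p=\sup_{\lambda\in[0,\infty]^k}\big|L_p(\lambda)-\bar r_\pi(\lambda)\big|.$$

Since $m$ is Borel, such suprema are universally measurable. The conclusion of Theorem 1 of V23 is that $\mathbb E\Delta_p^2\to0$ uniformly over a set $Q$ of distributions.

### 2.3. Optimal Regularization

A *selector* $\tilde\lambda$ is a measurable function of the data with values in $[0,\infty]^k$. We compare it with an oracle who knows the means:

$$\operatorname{Reg}(\tilde\lambda)=\mathbb E\Big[L_p(\tilde\lambda)-\inf_\lambda L_p(\lambda)\Big].$$

## 3. THEORETICAL RESULTS

Theorem 1 bounds the uniform deviation. Theorem 2 applies the bound to CV, and Theorem 3 removes all restrictions on the means.

### 3.1. Uniform Risk Convergence

Say that coordinate $j$ has an *$(\varepsilon,T)$-grid* if there is a set of at most $T$ points of $[0,\infty]$, including both endpoints, such that

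$$\mathbb E\big[(|X-\mu|+|\mu|)\,|m(X,\lambda)-m(X,\lambda')|\big]\le\varepsilon$$

whenever $\lambda$ and $\lambda'$ agree outside coordinate $j$ and take adjacent grid values there. Condition (ii) in Theorem 1 of V23, read uniformly in the remaining coordinates, asks for such grids in all $k$ coordinates. They must exist for every $\varepsilon>0$ and be common to all $\pi\in Q$.

**THEOREM 1** (Rates of uniform risk convergence). *Suppose that $\mathbb EX^4\le M$. The following hold for all $k,p\ge1$.*

(i) *For every convex $k$-net,*
$$\mathbb E\Delta_p^2\le CM\,\frac{\min\{k,1+\log p\}}{p}.$$

(ii) *For every order-preserving MuSE, and hence for every net,*
$$\mathbb E\Delta_p^2\le CM\,\frac{1+\log p}{p}.$$

(iii) *For every MuSE whose first $k-1$ coordinates have $(\varepsilon,T)$-grids,*
$$\mathbb E\Delta_p^2\le C(k-1)^2\varepsilon^2+CM\,\frac{1+(k-1)\log T}{p}.$$

Letting $p\to\infty$ and then $\varepsilon\to0$ in part (iii) recovers the theorem of V23 under a weaker hypothesis. When $k=1$, no grid is needed. Parts (i) and (ii) need no grids for any $k$. Their constants do not depend on the penalties, which may therefore change with $p$.

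For order-preserving estimators, the moment assumption can be weakened as well.

**PROPOSITION 1** (Other moments). *For every order-preserving MuSE and every $q>2$ with $q\neq4$,*

$$\mathbb E\Delta_p\le C_q\,(\mathbb E|X|^q)^{2/q}\,p^{-\min\{1/2,\;1-2/q\}}.$$

*If $X^2$ is merely uniformly integrable over $Q$, then $\mathbb E\Delta_p\to0$ uniformly over $\pi\in Q$, over $k$, and over all order-preserving MuSEs.*

### 3.2. Uniform Risk and Loss Consistency

We use the CV scheme of Abadie and Kasy (2019) and V23. Unit $i$ has a distribution $P_i$ with mean $\mu_i$. Given these distributions, we observe independent draws $x_{1i},\dots,x_{ni}\sim P_i$, where $n\ge2$. Let $X_i$ be the average of the first $n-1$ draws and let $Y_i=x_{ni}$. As in those papers, the loss refers to the estimator based on $X_i$. The CV selector $\hat\lambda$ minimizes

$$\operatorname{CV}(\lambda)=\frac1p\sum_{i=1}^p\big(m(X_i,\lambda)-Y_i\big)^2.$$

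We state the results for a measurable exact minimizer. For an approximate minimizer that does at least as well as $\lambda=\mathbf 0$, the optimization tolerance is added to the upper bounds.

**THEOREM 2** (Rates of loss and risk consistency). *Let $P_1,\dots,P_p$ be independent draws from a distribution $\Pi$ under which $\mathbb Ex_{1i}^4\le M$. For every convex $k$-net,*

$$\operatorname{Reg}(\hat\lambda)+\Big|\mathbb EL_p(\hat\lambda)-\inf_\lambda\bar r_\pi(\lambda)\Big|\le C\sqrt{M\kappa/p}.$$

*For every order-preserving MuSE, the same bound holds with $1+\log p$ in place of $\kappa$.*

### 3.3. Cross-Validation with Unrestricted Means

Uniform risk convergence needs some restriction on the means, because the loss under full shrinkage is $p^{-1}\sum_i\mu_i^2$. Tuning a convex net needs none.

**THEOREM 3** (CV with unrestricted means). *Let $P_1,\dots,P_p$ be fixed distributions such that $\mathbb E|x_{1i}-\mu_i|^q\le\sigma^q$ for all $i$ and some $q>2$. For every convex $k$-net and all $\mu_1,\dots,\mu_p$,*

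$$\operatorname{Reg}(\hat\lambda)\le C_q\,\sigma^2\sqrt{\kappa/p}.$$

The reason is that CV never selects a shrinkage vector much longer than the noise vector. Lemma 1 in the Appendix bounds the packing numbers of the shrinkage vectors in any ball around the origin, at a scale proportional to the radius of that ball. The usual Vapnik–Chervonenkis bound would suffice for the term $k/p$ in Theorem 1(i). It measures scale relative to an envelope such as $|x|$, however, and that envelope is uncontrolled here.

## 4. COMPARING CONVEX NETS, NONCONVEX NETS, AND GENERAL MuSEs

### 4.1. Convex Nets

The bounds for convex nets have the correct order in both $k$ and $p$.

**THEOREM 4** (Sharpness). *Let $k\ge1$, $p\ge p_0$, and $n=2$.*

(i) *There are a convex $k$-net and a distribution $\Pi$ with $\mathbb Ex_{1i}^4\le1$ such that $\mathbb E\Delta_p^2\ge c\kappa/p$.*

(ii) *For this net and this $\Pi$, every selector has regret at least $c\sqrt{\kappa/p}$, even if it knows $\Pi$.*

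(iii) *There is a convex $k$-net for which every selector has regret at least $c\sqrt{\kappa/p}$ at some fixed $P_1,\dots,P_p$ with $|x_{1i}-\mu_i|\le1$.*

The net in parts (i) and (ii) does not depend on $p$. It consists of the lasso penalty and the penalties $(|t|-8^j)_+$ for $2\le j\le k$.

### 4.2. Nonconvex Nets and General MuSEs

Without convexity, two parameters already produce the worst case.

**THEOREM 5** (The role of convexity and order).

(i) *For $p\ge p_0$, there are a $2$-net and a distribution $\pi$ with $\mathbb EX^4\le1$ such that $\mathbb E\Delta_p^2\ge c(\log p)/p$.*

(ii) *For every $p$ and for $n=2$, there are a $2$-net and fixed $P_1,\dots,P_p$ with $|x_{1i}-\mu_i|=1$ such that $\operatorname{Reg}(\hat\lambda)\ge1/3$.*

(iii) *There is a MuSE with $k=2$ such that, for every $p$, some $\pi$ with $|X|\le1$ gives $\Delta_p\ge1/8$ almost surely.*

Part (ii) shows that Theorem 3 needs convexity. Part (iii) shows that $k-1$ cannot be replaced by $k-2$ in Theorem 1(iii). Since one can always add parameters that have no effect, we obtain Table 1.

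**Table 1.** Exact order of the worst-case $\mathbb E\Delta_p^2$ when $\mathbb EX^4\le1$

| Estimators | $k=1$ | $k\ge2$ |
|---|---|---|
| Convex nets | $1/p$ | $\min\{k,\log p\}/p$ |
| All nets, or all order-preserving MuSEs | $1/p$ | $(\log p)/p$ |
| All MuSEs | $1/p$ | $1$ |

## 5. CONCLUSION

For componentwise penalized estimators, uniform risk convergence requires neither a grid condition nor a limit on the number of penalties. With convex penalties, the worst-case mean squared deviation grows linearly in $k$ until $k$ is of order $\log p$, and then stops growing. CV attains the corresponding minimax regret, even when the means are arbitrary.

Our lower bounds are worst cases over nets and error distributions, and they concern rules that select one value of $\lambda$. They do not exclude faster rates for particular nets or for averages of estimators. We also give no rates for SURE, which depends on the derivative of the estimator and needs a separate analysis.

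## APPENDIX

### A.1. Preliminaries

We first check the elementary properties of nets. Minimizers exist by lower semicontinuity. They lie between $0$ and $x$, because projecting $t$ onto that interval lowers the objective. If $t$ and $t'$ are optimal for $x$ and $x'$, adding the two optimality inequalities gives $(x-x')(t-t')\ge0$. Hence, nets preserve order.

For $x>0$, raising a weight adds a nondecreasing function to the objective on $[0,x]$, so the smallest minimizer cannot increase. The case $x<0$ is symmetric. Also, $\sum_j\lambda_j\rho_j(m)\le x^2/2$, so $m\to0$ as all weights diverge. For a convex net, $m(\cdot,\lambda)$ is a proximal map and is therefore $1$-Lipschitz. In that case $h(\cdot,\lambda)$ is nondecreasing too.

Let $e_1,e_2,\dots$ be independent uniform signs, independent of the data, and let $\mathbb E_e$ denote expectation over them. We use four standard facts.

**(F1) Symmetrization.** For i.i.d. $\zeta_i$ and $r\ge1$,
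$$\mathbb E\sup_f\Big|\sum_i\{f(\zeta_i)-\mathbb Ef(\zeta_i)\}\Big|^r\le2^r\,\mathbb E\sup_f\Big|\sum_ie_if(\zeta_i)\Big|^r$$
(van der Vaart and Wellner, 1996, Lemma 2.3.1).

**(F2) Chaining.** Let $\mathcal T\subset\mathbb R^p$ lie in the Euclidean ball of radius $R$ around the origin, and let $A,d\ge1$. Suppose that, for each $\delta\in(0,1]$, every subset of $\mathcal T$ with pairwise distances above $\delta R$ has at most $A(3/\delta^2)^d$ points. Then
$$\Big(\mathbb E\sup_{t\in\mathcal T}|\langle e,t\rangle|^4\Big)^{1/4}\le CR\sqrt{d+\log A}.$$
This is the sub-Gaussian entropy integral bound (van der Vaart and Wellner, 1996, Corollary 2.2.5).

**(F3) Summation by parts.** If $|a_N|+\sum_{i<N}|a_{i+1}-a_i|\le V$, then
$$\Big|\sum_{i\le N}a_i\zeta_i\Big|\le V\max_{r\le N}\Big|\sum_{i\le r}\zeta_i\Big|.$$
For independent centered $\zeta_i$, Doob's inequality bounds the second moment of this maximum by $4\sum_i\mathbb E\zeta_i^2$.

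**(F4) Normal approximation.** If the $\zeta_i$ are independent and centered, with $|\zeta_i|\le b$ and total variance $v$, then
$$\Big|\,\mathbb E\big|\textstyle\sum_i\zeta_i\big|-\sqrt v\;\mathbb E|N(0,1)|\,\Big|\le b.$$
Indeed, the Wasserstein distance between the sum and $N(0,v)$ is at most $v^{-1}\sum_i\mathbb E|\zeta_i|^3$ (Goldstein, 2010).

Finally, every nonincreasing sequence $a_1\ge\dots\ge a_p\ge0$ satisfies

$$\sum_{0\le b\le\log_2p}2^ba_{2^b}\le2\sum_{i\le p}a_i.\tag{1}$$

### A.2. Lemma 1

**LEMMA 1.** *Fix points $x_1,\dots,x_p$ and weights $\omega_i\ge0$. Write $h_\lambda=(h(x_i,\lambda))_{i\le p}$ and $\|v\|_\omega^2=\sum_i\omega_iv_i^2$. Let $R>0$ and $\delta\in(0,1]$. For a convex $k$-net, any collection of vectors $h_\lambda$ with $\|h_\lambda\|_\omega\le R$ and pairwise distances above $\delta R$ has at most $(3/\delta^2)^k$ members. For an arbitrary MuSE, the bound $3/\delta^2$ holds if only one coordinate of $\lambda$ varies.*

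**Proof.** Suppose first that the penalties are differentiable and that $\lambda$ is finite. The first-order condition is

$$h(x,\lambda)=\sum_js_j(x,\lambda),\qquad s_j(x,\lambda)=\lambda_j\rho_j'(m(x,\lambda)).$$

Each $s_j$ is zero or has the sign of $x$. Define

$$w_j(\lambda)=\sum_i\omega_i\,h(x_i,\lambda)\,s_j(x_i,\lambda).$$

Then $w(\lambda)\in\mathbb R_+^k$ and $\|w(\lambda)\|_1=\|h_\lambda\|_\omega^2$. We claim that

$$\|h_\lambda-h_{\tilde\lambda}\|_\omega^2\le\|w(\lambda)-w(\tilde\lambda)\|_1.\tag{2}$$

Let $\mathcal J=\{j:\lambda_j\ge\tilde\lambda_j\}$ and fix $x\ge0$. Put $a=\sum_{j\in\mathcal J}s_j$ and $b=\sum_{j\notin\mathcal J}s_j$, so that $h=a+b$. Tildes denote the same quantities at $\tilde\lambda$. There are two cases.

- If $m\le\tilde m$, then $h\ge\tilde h$. Since each $\rho_j'$ is nonnegative and nondecreasing on $[0,x]$, we also have $b\le\tilde b$. It follows that $a\ge\tilde a$.
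- If $m>\tilde m$, then $h<\tilde h$ and, for the same reason, $a\ge\tilde a$. It follows that $b\le\tilde b$.

In both cases, $a\ge\tilde a\ge0$ and $\tilde b\ge b\ge0$. Therefore,

$$
\begin{aligned}
(h-\tilde h)^2&\le(a-\tilde a)^2+(\tilde b-b)^2\\
&\le a^2-\tilde a^2+\tilde b^2-b^2
=h(a-b)-\tilde h(\tilde a-\tilde b).
\end{aligned}
$$

Reversing all signs gives the same inequality for $x<0$. The set $\mathcal J$ does not depend on $x$, so summing with weights $\omega_i$ gives

$$\|h_\lambda-h_{\tilde\lambda}\|_\omega^2\le\sum_{j\in\mathcal J}(w_j-\tilde w_j)-\sum_{j\notin\mathcal J}(w_j-\tilde w_j).$$

This proves (2).

The vectors $w(\lambda)$ of the collection lie in the $\ell_1$ ball of radius $R^2$ and are more than $\delta^2R^2$ apart. A volume comparison bounds their number by $(1+2/\delta^2)^k\le(3/\delta^2)^k$.

In the general case, take a finite subcollection and choose $R'>R$ so that its distances still exceed $\delta R'$. Replace infinite coordinates of the parameters by large finite values. Then replace each $\rho_j$ by its Moreau envelope $\min_s\{\rho_j(s)+(t-s)^2/(2\eta)\}$. The envelopes are convex, differentiable, and minimized at zero, and they converge locally uniformly as $\eta\downarrow0$. The unique minimizers converge as well. For a close enough approximation, the norms stay below $R'$ and the distances stay above $\delta R'$, so the bound just proved applies.

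If only one coordinate varies, then any two shrinkage vectors have the same signs and are ordered in absolute value. Thus (2) holds with the scalar $w(\lambda)=\|h_\lambda\|_\omega^2$, which gives the last assertion. □

### A.3. Lemma 2

**LEMMA 2.** *Fix pairs $(x_i,y_i)$, $i\le p$, labeled so that $z_i=|x_i|+|y_i|$ is nonincreasing. For every order-preserving MuSE,*

$$\Big(\mathbb E_e\sup_\lambda\Big|\sum_ie_i\big(m(x_i,\lambda)-y_i\big)^2\Big|^2\Big)^{1/2}\le19\sum_{0\le b\le\log_2p}2^{b/2}z_{2^b}^2.$$

**Proof.** Consider the block $2^b\le i<2^{b+1}$, put $z=z_{2^b}$, and reorder the block by $x_i$. For every $\lambda$, the sequence $m_i=m(x_i,\lambda)$ is monotone and bounded in absolute value by $z$. It satisfies the condition of (F3) with $V=3z$, and the sequence $m_i^2$ satisfies it with $V=3z^2$.

Expand the square, and apply (F3) with $\zeta_i=e_i$ and with $\zeta_i=e_iy_i$. The suprema of $|\sum e_im_i^2|$ and $|2\sum e_iy_im_i|$ have $L^2$ norms at most $6\cdot2^{b/2}z^2$ and $12\cdot2^{b/2}z^2$. The remaining term $\sum e_iy_i^2$ has norm at most $2^{b/2}z^2$. Summing over the blocks proves the lemma. □

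### A.4. Proof of Theorem 1

For later use, we prove parts (i) and (ii) with $\mu$ replaced by any variable $W$ such that the pairs $(X_i,W_i)$ are i.i.d. and $\mathbb EW^4\le M$. By Jensen's inequality, $W=\mu$ qualifies.

Put $Z=|X|+|W|$ and $\ell_\lambda=(m(X,\lambda)-W)^2$. Then $\mathbb EZ^4\le16M$, and

$$0\le\ell_\lambda\le2Z^2,\qquad|\ell_\lambda-\ell_{\lambda'}|\le2Z\,|h(X,\lambda)-h(X,\lambda')|.\tag{3}$$

Condition on the sample, and write $R=2(\sum_iZ_i^4)^{1/2}$ and $S=\sup_\lambda|\sum_ie_i\ell_{\lambda,i}|$. By (F1), $\mathbb E\Delta_p^2\le4\mathbb ES^2/p^2$. Also, $\mathbb ER^2\le64Mp$.

*Part (ii).* Lemma 2, the Cauchy–Schwarz inequality, and (1) give $\mathbb E_eS^2\le C(1+\log p)R^2$. Taking expectations proves the claim.

*Part (i).* Take $\omega_i=Z_i^2$, so that $\|h_\lambda\|_\omega\le R/2$ for every $\lambda$. By (3) and Lemma 1, the vectors $(\ell_{\lambda,i})_{i\le p}$ satisfy (F2) with $d=k$ and $A=1$. Hence, $\mathbb E_eS^2\le CkR^2$. We combine this with part (ii).

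*Part (iii).* Here $W=\mu$. Let $\mathcal G$ be the set of parameters whose first $k-1$ coordinates lie on their grids. It is a union of at most $T^{k-1}$ lines along which only $\lambda_k$ varies. The functions $g_\lambda=2Z|m(X,\lambda)|$ also satisfy (3). Write $\mathbb E_p$ for the sample average. The last assertion of Lemma 1, (F2) with $d=1$ and $A=T^{k-1}$, and (F1) give

$$\mathbb EU^2\le CM\,\frac{1+(k-1)\log T}{p},\qquad U=\sup_{\lambda\in\mathcal G}\max\big\{|(\mathbb E_p-\mathbb E)\ell_\lambda|,\,|(\mathbb E_p-\mathbb E)g_\lambda|\big\}.$$

Given $\lambda$, round its first $k-1$ coordinates down and up to obtain $\lambda^-,\lambda^+\in\mathcal G$. By monotonicity, $|\ell_\lambda-\ell_{\lambda^+}|\le g_{\lambda^-}-g_{\lambda^+}$. Changing one coordinate at a time and using $Z\le2(|X-\mu|+|\mu|)$ gives $\mathbb E(g_{\lambda^-}-g_{\lambda^+})\le4(k-1)\varepsilon$. Therefore,

$$|(\mathbb E_p-\mathbb E)\ell_\lambda|\le U+(\mathbb E_p+\mathbb E)(g_{\lambda^-}-g_{\lambda^+})\le3U+8(k-1)\varepsilon.$$

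Squaring and taking expectations completes the proof. □

### A.5. Proof of Proposition 1

Let $Z=|X|+|\mu|$, so that $\mathbb EZ^q\le2^q\mathbb E|X|^q$. The $2^b$th largest $Z_i$ is at most $(2^{-b}\sum_iZ_i^q)^{1/q}$. By (F1), Lemma 2, and Jensen's inequality,

$$\mathbb E\Delta_p\le\frac Cp\,(p\,\mathbb EZ^q)^{2/q}\sum_{0\le b\le\log_2p}2^{b(1/2-2/q)}.$$

The sum is at most $C_q$ if $q<4$, and at most $C_qp^{1/2-2/q}$ if $q>4$. This proves the first claim.

For the second, apply Lemma 2 to the units with $Z_i\le t$, and bound the loss of each other unit by $Z_i^2$. This gives

$$\mathbb E\Delta_p\le Ct^2/\sqrt p+2\,\mathbb E[Z^2\mathbb 1(Z>t)].$$

Uniform integrability passes from $X^2$ to $\mu^2$ by the conditional Jensen inequality, and hence to $Z^2$. Let $p\to\infty$ and then $t\to\infty$. □

### A.6. Proof of Theorem 2

Let $\Delta_p'=\sup_\lambda|\operatorname{CV}(\lambda)-\mathbb E\operatorname{CV}(\lambda)|$. Since $\mathbb E\operatorname{CV}(\lambda)=\bar r_\pi(\lambda)+\mathbb E(Y-\mu)^2$, we have

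$$L_p(\hat\lambda)-\inf_\lambda L_p(\lambda)\le2\Delta_p+2\Delta_p'.$$

Also, $|\inf L_p-\inf\bar r_\pi|\le\Delta_p$. The fourth moments of $X$, $Y$, and $\mu$ are at most $M$. The result follows from Section A.4, applied with $W=\mu$ and with $W=Y$. □

### A.7. Proof of Theorem 3

We may assume that $q\le4$ and, after rescaling the data and the penalties, that $\sigma=1$. Put $\xi_i=Y_i-\mu_i$ and $h_\lambda=(h(X_i,\lambda))_{i\le p}$. The vector $\xi$ is independent of $\mathbf X=(X_i)_{i\le p}$.

*Step 1: Reduction to an offset process.* Up to a term that does not depend on $\lambda$,

$$p\operatorname{CV}(\lambda)=pL_p(\lambda)+2\langle\xi,h_\lambda\rangle.$$

Compare $\hat\lambda$ with a fixed $\lambda$, take expectations given $\mathbf X$, and minimize over $\lambda$. This gives $p\operatorname{Reg}(\hat\lambda)\le2\mathbb E|\langle\xi,h_{\hat\lambda}\rangle|$.

Next, $\operatorname{CV}(\hat\lambda)\le\operatorname{CV}(\mathbf 0)$ implies $\|h_{\hat\lambda}\|\le2\|\mathbf X-\mathbf Y\|$, so $\mathbb E\|h_{\hat\lambda}\|^2\le8p$. For every $\tau>0$, we therefore have

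$$p\operatorname{Reg}(\hat\lambda)\le16\tau p+2\mathbb E\Omega,\qquad\Omega=\sup_\lambda\big\{|\langle\xi,h_\lambda\rangle|-\tau\|h_\lambda\|^2\big\}.$$

It suffices to prove that $\mathbb E\Omega\le C_q\kappa/\tau$ and then to take $\tau=\sqrt{\kappa/p}$.

Condition on $\mathbf X$. The supremum is at most the sum of the corresponding suprema for the positive and the negative $X_i$. By symmetry, we treat only the positive ones, labeled in decreasing order. By Section A.1, the coordinates $h_i$ of every $h_\lambda$ are then nonnegative and nonincreasing.

*Step 2: The bound in terms of $\log p$.* Let $M_b$ be the largest absolute partial sum of the $\xi_i$ in the block $2^b\le i<2^{b+1}$, and put $G^2=\sum_b2^{-b}M_b^2$. By (F3), the Cauchy–Schwarz inequality, and (1),

$$|\langle\xi,h\rangle|\le\sum_bh_{2^b}M_b\le\sqrt2\,\|h\|\,G,\qquad\mathbb EG^2\le4(1+\log_2p).$$

Hence, $\mathbb E\Omega\le\mathbb EG^2/(2\tau)\le C(1+\log p)/\tau$.

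*Step 3: The bound in terms of $k$.* Introducing an independent copy of $\xi$ and then random signs gives

$$\mathbb E\Omega\le2\,\mathbb E\sup_\lambda\Big\{\Big|\sum_ie_i\xi_ih_i\Big|-\frac\tau2\|h\|^2\Big\}.\tag{4}$$

Condition on $\xi$, and set

$$\omega_i=\xi_i^2,\qquad K=1+\max_r\frac1r\sum_{i\le r}\xi_i^2,\qquad a=\frac{\tau}{2K}.$$

The sequence $h_i^2$ is a nonnegative combination of indicators of initial segments. Thus $\|h\|_\omega^2\le K\|h\|^2$, and we may replace the subtracted term in (4) by $a\|h\|_\omega^2$.

Put $R_j=2^j\sqrt k/a$, and let $S_j$ be the supremum of $|\sum_ie_i\xi_ih_i|$ over $\|h_\lambda\|_\omega\le R_j$. Lemma 1 and (F2) give $\mathbb E_eS_j^4\le Ck^2R_j^4$. The supremum in (4) is at most

$$S_0+\sum_{j\ge1}(S_j-aR_{j-1}^2)_+\le S_0+\sum_{j\ge1}\frac{S_j^4}{(aR_{j-1}^2)^3}.$$

Its expectation over the signs is at most $C(k/a)\sum_{j\ge0}4^{-j}$. Therefore, $\mathbb E\Omega\le Ck\,\mathbb EK/\tau$.

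It remains to bound $\mathbb EK$. Let $\zeta_i=\xi_i^2\mathbb 1(\xi_i^2\le i)$. Applying (F3) with coefficients $i/r$ gives

$$K\le2+2\max_s\Big|\sum_{i\le s}\frac{\zeta_i-\mathbb E\zeta_i}{i}\Big|+\sum_i\frac{\xi_i^2-\zeta_i}{i}.$$

Both $\mathbb E\zeta_i^2/i^2$ and $\mathbb E(\xi_i^2-\zeta_i)/i$ are at most $i^{-q/2}$, which is summable. Doob's inequality now gives $\mathbb EK\le C_q$. □

### A.8. Lemma 3

Both constructions for Theorem 4 use the function

$$f(z)=\min\{z^2,2\}+z^2-4z=\min\{2(z-1)^2,(z-2)^2\}-2,$$

which has tied minima at $z=1$ and $z=2$.

**LEMMA 3.** *Let $F(z)=A\min\{z^2,2\}+Bz^2-2Sz$, where $A,B,S$ are bounded random variables and $A,B$ are functions of the data. Put $D=F(2)-F(1)$, and let bars denote conditional expectations given the data. Suppose that, for some constant $N>0$, the function $\bar F-Nf$ has a (random) Lipschitz constant $\Lambda$ on a bounded interval $I\supset[1,2]$. Then every function $\tilde z$ of the data with values in $I$ satisfies*

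$$\mathbb E\big[F(\tilde z)-\min\{F(1),F(2)\}\big]\ge\frac{\mathbb E|D|-\mathbb E|\bar D|}{2}-\frac{\mathbb E\Lambda^2}{4N}.$$

**Proof.** Let $z_0\in\{1,2\}$ be nearest to $z\in I$, and put $d=|z-z_0|$. Then $f(z)-f(z_0)\ge d^2$, so

$$\bar F(z)\ge\bar F(z_0)+Nd^2-\Lambda d\ge\min\{\bar F(1),\bar F(2)\}-\frac{\Lambda^2}{4N}.$$

Now use $\mathbb EF(\tilde z)=\mathbb E\bar F(\tilde z)$ and the identity $\min\{u,v\}=(u+v-|u-v|)/2$. □

### A.9. Proof of Theorem 4(i) and (ii)

Let $J=\min\{k,\lfloor(\log p)/20\rfloor\}$. For $p\ge p_0$, we have $J\ge1$ and $J\ge c\kappa$.

*The net.* Put $t_1=0$ and $t_j=8^j$ for $j\ge2$, and let $\rho_j(t)=(|t|-t_j)_+$. The total penalty has slope $H_l=\lambda_1+\dots+\lambda_l$ on $(t_l,t_{l+1})$. For $l\le J$, define

$$a_l=8^l,\qquad g_l=t_l+\sqrt2\,a_l,\qquad b_l=6a_l,\qquad z_l(\lambda)=h(b_l,\lambda)/a_l\in[0,6].$$

Then $t_l<g_l<b_l<t_{l+1}$. We claim that

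$$h(g_l,\lambda)\ge a_l\min\{z_l(\lambda),\sqrt2\}.\tag{5}$$

It suffices to consider finite $\lambda$. If $h(g_l,\lambda)<\sqrt2a_l$, then $m(g_l,\lambda)$ and $m(b_l,\lambda)$ both lie in $(t_l,t_{l+1})$. Both shrinkages then equal $H_l$, which proves (5).

For each $z\in\{1,2\}^J$, the sequence $a_lz_l$ is increasing, so some $\lambda^z$ has $H_l=a_lz_l$ for all $l\le J$. The first-order conditions give $h(b_l,\lambda^z)=a_lz_l$. If $z_l=1$, they also give $h(g_l,\lambda^z)=a_l$. If $z_l=2$, then $\sqrt2a_l$ is a subgradient of the total penalty at $t_l$, so $m(g_l,\lambda^z)=t_l$. Thus (5) is an equality at every $\lambda^z$.

*The distribution.* Let $\alpha_l=1/(2000Ja_l^4)$, and let the $\theta_i$ be independent and uniform on $[0,1]$. For each $l\le J$, let $P_i$ be the point mass at $g_l$ with probability $\alpha_l$, and the law of $b_l\cdot\operatorname{Bernoulli}(\theta_i)$ with probability $2\alpha_l$. With the remaining probability, let $P_i$ be the point mass at zero. Then

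$$\mathbb Ex_{1i}^4=\sum_l\alpha_l(g_l^4+b_l^4)\le1.$$

Put $N_l=p\alpha_l$. Since $8^{4J}\le\sqrt p$, we have $\min_lN_l\to\infty$ as $p\to\infty$, uniformly in $k$.

Let $A_l$ and $B_l$ count the units with $X_i=g_l$ and with $X_i=b_l$, and let $S_l=\sum_{i:X_i=b_l}6(1-\theta_i)$. Define $F_l$ and $D_l$ from these variables as in Lemma 3. Expanding the loss and using (5) gives

$$pL_p(\lambda)\ge\Gamma+\sum_{l\le J}a_l^2F_l(z_l(\lambda)),\tag{6}$$

where $\Gamma$ does not depend on $\lambda$. Equality holds at every $\lambda^z$.

*The fluctuations.* Given $X_i=b_l$, the variable $\theta_i$ has the $\operatorname{Beta}(2,1)$ distribution. Hence, $\mathbb EA_l=\mathbb EB_l=N_l$ and $\mathbb ES_l=2N_l$. On $[0,6]$, we may take

$$\Lambda_l=3|A_l-N_l|+12|B_l-N_l|+2|\bar S_l-2N_l|,$$

and $\mathbb E\Lambda_l^2\le CN_l$. Moreover,

$$D_l=\sum_i\big\{\mathbb 1(X_i=g_l)+(12\theta_i-9)\mathbb 1(X_i=b_l)\big\}.$$

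Given $X_i=b_l$, the variable $12\theta_i-9$ has mean $-1$ and second moment $9$. Its conditional mean given $Y_i$ as well is $0$ with probability $2/3$ and $-3$ with probability $1/3$. Thus $D_l$ and $\bar D_l$ are sums of independent centered terms bounded by $9$, and their variances are $10N_l$ and $4N_l$.

By (6), Lemma 3, and (F4), every selector satisfies

$$p\operatorname{Reg}(\tilde\lambda)\ge\sum_{l\le J}a_l^2\big(c\sqrt{N_l}-C\big)\ge c\sqrt{Jp}$$

for $p\ge p_0$, because $a_l^2\sqrt{N_l}=\sqrt{p/(2000J)}$. This proves part (ii).

Since $\mathbb ED_l=0$, all the $\lambda^z$ have the same integrated risk. Their largest and smallest losses differ by $p^{-1}\sum_la_l^2|D_l|$. Therefore,

$$\mathbb E\max_{z\in\{1,2\}^J}|L_p(\lambda^z)-\bar r_\pi(\lambda^z)|\ge\frac1{2p}\sum_la_l^2\,\mathbb E|D_l|\ge c\sqrt{J/p}.\tag{7}$$

Part (i) follows by Jensen's inequality. □

### A.10. Proof of Theorem 4(iii)

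Keep the same $J$. With bounded errors, large shrinkage cannot benefit the units that receive it. We therefore link it to a benefit for a separate group of units near zero.

*The net.* For $j,l\le J$, set

$$a_l=2^l,\qquad\gamma_l=\frac1{4Ja_l},\qquad\beta_j=\frac{\sum_{l\ge j}\gamma_l}{1-\sum_l\gamma_l}.$$

Let $H^*=4J2^J$ and $t_l=4lH^*$ for $l\ge1$. Take $\rho_j(t)=\beta_j|t|+(|t|-t_j)_+$ for $j\le J$, and let any further penalties be zero. The total penalty has slope $u=\sum_j\beta_j\lambda_j$ on $(0,t_1)$ and slope $H_l=u+\sum_{j\le l}\lambda_j$ on $(t_l,t_{l+1})$. Write $z_l=H_l/a_l$. The definition of $\beta_j$ gives

$$u=\sum_l\gamma_lH_l=\frac1{4J}\sum_lz_l.\tag{8}$$

Every $z\in\{1,2\}^J$ is attained by some $\lambda^z$. To see this, define $u\in[1/4,1/2]$ by (8), and take $\lambda_1=a_1z_1-u$ and $\lambda_l=a_lz_l-a_{l-1}z_{l-1}$ for $l\ge2$. These weights are nonnegative and satisfy $\sum_j\beta_j\lambda_j=u$.

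*The distributions.* Let

$$N=\Big\lfloor\frac{p}{48J4^J}\Big\rfloor,\qquad N_l=4^{J-l}N,\qquad N_*=16J4^JN.$$

We use the following units, of which there are at most $3N_*\le p$:

(a) $N_*$ units whose distribution is uniform on $\{-1,1\}$;

(b) $N_*$ point masses, located at $y_i=N_*/(2N_*+2i)$ for $1\le i\le N_*$;

(c) for each $l\le J$, $N_l$ point masses at $t_l+\sqrt2a_l$;

(d) for each $l\le J$, $N_l$ units with law $t_l+2H^*+\operatorname{Bernoulli}(\theta_i)$.

All other units are point masses at zero. Every error is at most one in absolute value. We give the $\theta_i$ independent uniform priors and bound the average regret, since some fixed choice of the $\theta_i$ has at least that regret.

We may restrict the selector to $u\le1$. If $u>1$, replace $\lambda$ by a measurably chosen $\lambda'\le\lambda$ with $u=1$. Both parameters set the estimates in (a) and (b) to zero. In (c) and (d), we have $h(X_i,\lambda)\ge h(X_i,\lambda')\ge1\ge X_i-\mu_i$, so the replacement does not increase the loss. We then have $z_l\le4J$ and $H_l\le H^*$.

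*The loss.* The units in (a) and (b) contribute

$$N_*(1-u)^2+\int_0^u2s\,\#\{i:y_i>s\}\,ds\tag{9}$$

to $pL_p(\lambda)$. The count in the integral lies between $N_*G(s)-1$ and $N_*G(s)$, where $G(s)=\min\{1,(1/(2s)-1)_+\}$. Hence, (9) lies between $N_*\{\phi(u)-u\}-1$ and $N_*\{\phi(u)-u\}$, where

$$\phi(u)=(1-u)^2+u+\int_0^u2sG(s)\,ds.$$

The derivative of $\phi$ is $4u-1$ on $(0,1/4)$, zero on $(1/4,1/2)$, and $2u-1$ on $(1/2,1)$. So every $\lambda^z$ minimizes $\phi(u)$. By (8), we also have $N_*u=\sum_l4N_la_l^2z_l$.

Each unit in (c) has shrinkage at least $a_l\min\{z_l,\sqrt2\}$, with equality at $\lambda^z$, by the argument used for (5). Each unit in (d) has shrinkage exactly $a_lz_l$, because $X_i-H_l\in(t_l,t_{l+1})$.

Let $U_l$ be the sum of $X_i-\mu_i$ over group $l$ of (d). Define $F_l$ as in Lemma 3, with $A_l=B_l=N_l$ and $S_l=2N_l+U_l/a_l$. Collecting terms gives

$$pL_p(\lambda)\ge\Gamma-1+\sum_la_l^2F_l(z_l),\qquad pL_p(\lambda^z)\le\Gamma+\sum_la_l^2F_l(z_l),$$

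where $\Gamma$ does not depend on $\lambda$.

*The fluctuations.* Here $D_l=-2U_l/a_l$, and we may take $\Lambda_l=2|\bar U_l|/a_l$. Each summand of $U_l$ is centered and has variance $\mathbb E[\theta(1-\theta)]=1/6$. Its conditional mean given the two draws is $\pm1/4$ with probability $1/3$ each, and $\pm1/2$ with probability $1/6$ each. That conditional mean has variance $1/8$. Lemma 3 and (F4) therefore bound $p$ times the average regret from below by

$$\sum_{l\le J}\Big\{a_l\big(c\sqrt{N_l}-2\big)-\frac18\Big\}-1.$$

As $p\to\infty$, we have $N_l\ge N\to\infty$ uniformly in $k$, and $a_l\sqrt{N_l}=\sqrt{4^JN}\ge c\sqrt{p/J}$. The last display is thus at least $c\sqrt{Jp}$ for $p\ge p_0$. □

### A.11. Lemma 4

**LEMMA 4.** *Let $0=x_0<x_1<\dots<x_r$, let $\mathcal V$ be a finite subset of $\prod_{j=1}^r[x_{j-1},x_j]$, and let $\eta>0$. There is a $2$-net with parameters $\lambda^v$ such that $|m(x_j,\lambda^v)-v_j|\le\eta$ for all $v\in\mathcal V$ and all $j$.*

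**Proof.** After moving them by at most $\eta$, we may assume that all the numbers $v_j$ are distinct and interior to their intervals. Define $\rho_0$ on $[0,\infty)$ by $\rho_0(0)=0$, with derivative $x_l-t$ on $(x_{l-1},x_l)$ and zero beyond $x_r$. The function $\frac12(x_j-t)^2+\rho_0(t)$ has derivative $x_l-x_j$ on $(x_{l-1},x_l)$ and increases beyond $x_r$. Its set of minimizers is therefore $[x_{j-1},x_j]$.

Let $\varphi_{v,j}$ be tent functions of height one that peak at $v_j$ and have disjoint compact supports inside the intervals $(x_{j-1},x_j)$. Choose distinct unit vectors $a^v\in(0,\infty)^2$. For $s=1,2$ and $t\ge0$, set

$$\rho_s(t)=\rho_0(t)-\delta\sum_{v,j}a_s^v\,\varphi_{v,j}(t),$$

and extend $\rho_s$ to an even function. The derivative of $\rho_0$ is bounded away from zero on the supports of the tents. So for small $\delta>0$, these penalties satisfy Definition 2.

At $\lambda^v=a^v/(a_1^v+a_2^v)$, the total penalty is

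$$\rho_0-\delta\sum_{v',j}\langle\lambda^v,a^{v'}\rangle\,\varphi_{v',j}.$$

The inner product is uniquely maximized by $v'=v$. Hence, the subtracted function attains its maximum exactly at $v_1,\dots,v_r$. Among these points, only $v_j$ lies in $[x_{j-1},x_j]$, so $m(x_j,\lambda^v)=v_j$. □

### A.12. Proof of Theorem 5

*Part (i).* Use the construction of Section A.9 with $J=\lfloor(\log p)/20\rfloor$. The positive support points of $X$ are $g_1<b_1<\dots<g_J<b_J$. With $b_0=0$, we have $m(g_l,\lambda^z)\in[b_{l-1},g_l]$ and $m(b_l,\lambda^z)\in[g_l,b_l]$. By Lemma 4, a $2$-net reproduces these $2^J$ rules on the support to any desired accuracy. The data are bounded, so for small enough $\eta$, the bound (7) holds for this net with half the constant.

*Part (ii).* Let $P_i$ be uniform on $\{3i-1,3i+1\}$. Apply Lemma 4 to these $2p$ points. Let $\mathcal V$ consist of all rules that fix each $3i-1$ and send each $3i+1$ to one of $3i-1$, $3i$, and $3i+1$.

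The vector $m^\circ$ with coordinates $\min\{X_i,Y_i\}$ is the projection of $\mathbf Y$ onto $\prod_i[0,X_i]$, and this box contains every fit. Some fit is within $\eta$ of $m^\circ$ in each coordinate, and $|m_i^\circ-Y_i|\le2$. The CV fit $\hat m$ therefore satisfies

$$\|\hat m-m^\circ\|^2\le\|\hat m-\mathbf Y\|^2-\|m^\circ-\mathbf Y\|^2\le p(4\eta+\eta^2).$$

The loss of $m^\circ$ is exactly one. The net also comes within $\eta$ of the vector with coordinates $\min\{X_i,\mu_i\}$, whose expected loss is $1/2$. The regret thus exceeds $1/3$ for small $\eta$. The same argument covers approximate minimizers with a small enough tolerance.

*Part (iii).* List the finite sets of rationals as $S_1,S_2,\dots$, and choose distinct points $\lambda^{(s)}$ on the segment $\lambda_1+\lambda_2=1$. Put $m(x,\lambda^{(s)})=x\,\mathbb 1(x\notin S_s)$. Put $m(x,\lambda)=x$ when $\lambda_1+\lambda_2<1$, and $m(x,\lambda)=0$ at all other parameters. This is a MuSE, because no two points of the segment are ordered.

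Let $X=\mu$ be uniform on $2p$ rationals in $[1/2,1]$. Every sample misses at least $p$ of them. If $S_s$ is the set of missed points, then $L_p(\lambda^{(s)})=0$ and $\bar r_\pi(\lambda^{(s)})\ge1/8$. □

## REFERENCES

Abadie, A. & M. Kasy (2019) Choosing among regularized estimators in empirical economics: The risk of machine learning. *Review of Economics and Statistics* 101, 743–762.

Barnhard, H. (2026) Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.

Bellec, P. C. & D. Yang (2020) The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proceedings of the 37th International Conference on Machine Learning*. arXiv:1905.12517.

del Barrio, E., E. Giné & C. Matrán (1999) Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Annals of Probability* 27, 1009–1071.

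Feng, J. & N. Simon (2020) An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statistica Sinica* 30, 511–530. arXiv:1903.12297.

Ghosh, S., N. Ignatiadis, F. Koehler & A. Lee (2025) Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Goldstein, L. (2010) Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Han, Q. & J. A. Wellner (2018) Robustness of shape-restricted regression estimators: An envelope perspective. arXiv:1805.02542.

Kneip, A. (1994) Ordered linear smoothers. *Annals of Statistics* 22, 835–866.

Le, T. Q., A. T. Nguyen & V. A. Nguyen (2026) Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

Lee, W. S., P. L. Bartlett & R. C. Williamson (1998) The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory* 44, 1974–1980.

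Liang, T., A. Rakhlin & K. Sridharan (2015) Learning with square loss: Localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory*.

Mendelson, S. (2008) Lower bounds for the empirical minimization algorithm. *IEEE Transactions on Information Theory* 54, 3797–3803.

Nguyen, A. T. & V. A. Nguyen (2026) Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

van der Vaart, A. W. & J. A. Wellner (1996) *Weak Convergence and Empirical Processes*. Springer.

Vives-i-Bastida, J. (2023) Stretching the net: Multidimensional regularization. *Econometric Theory* 39, 189–218.

Zhang, C.-H. (2002) Risk bounds in isotonic regression. *Annals of Statistics* 30, 528–555.
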